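\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\BI}{\mathrm{I}}
\newcommand{\BK}{\mathrm{K}}

\title{Beyond Balance: Learning Dynamics of Linear Networks\\ with Weight Decay and General Initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Closed-form solutions of two-layer linear networks are a standard tool for studying \emph{lazy} and \emph{rich} learning. The solution of \citet{domine} requires the imbalance between the layers to be a constant multiple $\lambda$ of the identity. Random initialization breaks this condition at the start of training, and weight decay breaks it during training. We treat both, for whitened inputs. We solve the dynamics with weight decay exactly, for all layer sizes and for a class of initializations containing every $\lambda$-balanced one. The exponentials of the known solution become modified Bessel functions. We then show that the same formula governs generic initializations, with dimension-free error bounds that grow at most polynomially in time. A Gaussian network with $N_i$ inputs, $N_h$ hidden units and $N_o$ outputs follows the closed form at the optimal rate $\sqrt{(N_i+N_o)/N_h}$, uniformly over time, task, initialization scale and weight decay. As an application, we prove that under weight decay the time needed for reversal learning grows linearly with the length of pretraining.
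\end{abstract}

\section{Introduction}

A neural network can fit its data while keeping its internal representation almost fixed, or by adapting that representation to the task. These are the \emph{lazy} and \emph{rich} regimes \citep{jacot,chizat}. Two-layer linear networks display both, and in special cases their whole training trajectory can be written down. The main theorem of \citet[Theorem 4.3]{domine} does so for unregularized gradient flow under three assumptions: the inputs are whitened, the hidden width is $\min(N_i,N_o)$, and the weights are $\lambda$-balanced, meaning that the imbalance $\Delta=W_2^TW_2-W_1W_1^T$ equals $\lambda I$. Varying $\lambda$ moves the solution between the two regimes. Two common features of training fall outside this theorem.

\textbf{Weight decay.} Under weight decay the imbalance shrinks exponentially, so a single run can begin lazy and end rich. The coefficients of the underlying Riccati equation then depend on time and do not commute at different times. Its solution is no longer given by a matrix exponential.

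\textbf{Generic initialization.} Random weights are not $\lambda$-balanced. When $N_h>N_i+N_o$, the matrix $\Delta$ is singular and cannot be a nonzero multiple of the identity. Continuity in the initial condition is of little help. Errors can grow exponentially near saddles, and in the rich regime a Gr\"onwall estimate loses a power of the initialization scale.

\textbf{Our contributions.}
\begin{itemize}
\item We solve the dynamics with weight decay exactly, with no condition on the layer sizes, the rank of the task or the alignment of the weights. We also determine all initializations for which the formula is exact. The theorem of \citet{domine} is a special case (Theorem~\ref{thm:main}).
\item We remove the balance assumption at the cost of explicit, dimension-free errors. One bound applies to narrow networks too. The other is multiplicative and allows the task to change arbitrarily in time (Theorems~\ref{thm:any} and~\ref{thm:gap}).
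\item We show that wide Gaussian networks follow the closed form for all time, at the optimal rate in the width and with no spectral gap or rank condition on the task (Section~\ref{sec:rich}).
\item We derive a sharp law for the slowing of reversal learning by weight decay (Section~\ref{sec:app}).
\end{itemize}

\section{Related Work}

\textbf{Linear networks.} \citet{saxe} solved the dynamics from task-aligned weights. The Riccati approach to unaligned weights is due to \citet{fukumizu} and was developed by \citet{braun}, both for $\Delta=0$. \citet{tarmoun} and \citet{domine} treated $\Delta=\lambda I$, and \citet{kunin} a single hidden neuron. More recently, \citet{martin} used the $\lambda$-balanced solution, including bottlenecked widths, to obtain high-dimensional limits. \citet{ladewig} solved the Riccati equation with weight decay in the sector $\Delta=0$, where its coefficients are constant. We know of no earlier solution in which the imbalance and the weight decay are both nonzero.

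\textbf{Wide and randomly initialized networks.} Convergence rates from imbalanced weights are proved by \citet{min} and \citet{zhang}. Small random initialization is analyzed by \citet{ye}, \citet{jiang}, \citet{solt} and \citet{wind}. From this line of work we take the idea of stacking the layers and viewing the imbalance as a perturbation of a symmetric flow. The work closest to Section~\ref{sec:rich} is that of \citet{tu}. They show that the Gram matrices of a wide Gaussian network are close to explicit functions of its current end-to-end map, and they analyze recovery of noisy low-rank targets. We bound the distance to an explicit trajectory, for every target and at every time.

\textbf{Riccati equations.} The linearization of matrix Riccati equations is classical \citep{reid}, and so is their contraction of the positive definite cone \citep{bougerol,lawson}. Our error bounds combine that contraction with an estimate showing that the deviation of gradient flow from a Riccati flow is small in the same geometry. The two-dimensional system in Lemma~\ref{lem:bessel} is an imaginary-time form of the two-state model that \citet{demkov} solved with Bessel functions.

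\section{Preliminaries}

The network computes $\hat y=W_2W_1x$, with $W_1\in\R^{N_h\times N_i}$ and $W_2\in\R^{N_o\times N_h}$. We train it by gradient flow, with unit time constant, on
$\frac12\langle|\hat y-y|^2\rangle+\frac\gamma2(\|W_1\|_F^2+\|W_2\|_F^2)$.
For whitened inputs and $\Sigma=\langle yx^T\rangle$, the flow is
\begin{equation}\label{eq:flow}
\dot W_1=W_2^T(\Sigma-W_2W_1)-\gamma W_1,\qquad \dot W_2=(\Sigma-W_2W_1)W_1^T-\gamma W_2 .
\end{equation}
Unless stated otherwise, the task $\Sigma(t)$ and the weight decay $\gamma(t)\ge0$ are arbitrary bounded, piecewise continuous functions. We put $n=N_i+N_o$, $\kappa(t)=\exp(-2\int_0^t\gamma)$ and
\[
Q=\begin{pmatrix}W_1^T\\ W_2\end{pmatrix},\quad
P=QQ^T=\begin{pmatrix}W_1^TW_1&W_1^TW_2^T\\ W_2W_1&W_2W_2^T\end{pmatrix},\quad
S=\begin{pmatrix}0&\Sigma^T\\ \Sigma&0\end{pmatrix},\quad
J=\begin{pmatrix}-I_{N_i}&0\\0&I_{N_o}\end{pmatrix}.
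\]
Thus $\Delta=Q^TJQ$ and $SJ=-JS$. As in \citet{braun} and \citet{domine}, our object is $P(t)$. It determines the network function, the representational similarity matrices and the neural tangent kernel (NTK).

We write $\{A,B\}=AB+BA$ and $\sym A=\frac12(A+A^T)$. The symbols $|\cdot|$, $\|\cdot\|$ and $\preceq$ denote the Euclidean norm, the operator norm and the Loewner order, and $|x|_A=(x^TAx)^{1/2}$. A scalar added to a matrix stands for that multiple of $I$.

\section{Exact Learning Dynamics}

Fix two real numbers $\lambda_1,\lambda_2$, called \emph{levels}, and define
\begin{gather*}
\lambda=\lambda_1-\lambda_2,\qquad c=\tfrac12(\lambda_1+\lambda_2),\qquad \rho=\tfrac12\lambda,\qquad \rho_t=\rho\,\kappa(t),\\
L=P-\lambda_2\kappa J,\qquad M=P-c\kappa J,\qquad D=(PJ-\lambda_1\kappa)(PJ-\lambda_2\kappa).
\end{gather*}

\textbf{Assumptions.} A1 is in force throughout. The other two are used only where they are named.
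\begin{itemize}
\item \textbf{A1} (\emph{Whitened input}). $\langle xx^T\rangle=I$.
\item \textbf{A2} (\emph{Two-level}). $D(0)=0$.
\item \textbf{A3} (\emph{Gapped}). $\rho>0$ and $M(0)\succ0$. In this case $\chi\ge1$ denotes a number such that all eigenvalues of $M(0)J$ have modulus in $[\rho/\chi,\chi\rho]$, and $\eps=\chi-\chi^{-1}$.
\end{itemize}
Every $\lambda$-balanced initialization satisfies A2 with levels $(\lambda,0)$, since then $D(0)=Q(\Delta-\lambda)Q^TJ$. So does $P(0)=\diag(aI,bI)$, with levels $(b,-a)$; this is the infinite-width limit of Gaussian initialization. A3 holds with $c=0$ whenever $Q(0)$ has rank $n$, hence for almost every initialization when $N_h\ge n$.

\medskip
\textbf{Lemmas and definitions.} Let $F(t)=S(t)+\rho_tJ$. The first lemma isolates the term by which gradient flow differs from a Riccati flow. All proofs are in the appendix.

\begin{lemma}\label{lem:riccati}
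For every initialization, the flow exists for all $t\ge0$ and
\begin{align}
\dot L&=\{F-\gamma,L\}-L^2+\sym D,\label{eq:L}\\
\dot M&=\{S-\gamma,M\}-M^2+\rho_t^2+\sym D.\label{eq:M}
\end{align}
Moreover, $\Delta(t)=\kappa\Delta(0)$, and there is a matrix $g(t)$ with $g^TJg=J$ such that $M(t)=\kappa gM(0)g^T$ and $D(t)=\kappa^2gD(0)g^{-1}$.
\end{lemma}

Define the propagator $\Phi$ and its Gramian $\Gamma$ by
\[
\dot\Phi=F\Phi,\quad \Phi(0)=I,\qquad \Gamma(t)=\int_0^t\kappa\,\Phi^T\Phi\,dr .
\]
Since $\{F,J\}=\lambda\kappa$, differentiating $\Phi^TJ\Phi$ shows that
\begin{equation}\label{eq:gamma}
\Gamma=(\Phi^TJ\Phi-J)/\lambda\qquad\text{if }\lambda\ne0.
\end{equation}
Suppose that $\Sigma$ and $\gamma$ are constant. If $\lambda\gamma=0$, then $\Phi=e^{tF}$. For the remaining case, take a singular value decomposition $\Sigma=\sum_\alpha s_\alpha u_\alpha v_\alpha^T$ with $\min(N_i,N_o)$ terms and $s_\alpha\ge0$. Put $e_\alpha^\pm=(\pm v_\alpha,u_\alpha)/\sqrt2$, so that $Se^\pm_\alpha=\pm s_\alpha e^\pm_\alpha$ and $Je_\alpha^\pm=e_\alpha^\mp$.

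\begin{lemma}\label{lem:bessel}
Let $\Sigma$ and $\gamma>0$ be constant and let $\lambda\neq0$. In terms of the modified Bessel functions $\BI$ and $\BK$, set
\[
z_t=\frac{|\lambda|}{4\gamma}e^{-2\gamma t},\qquad
\mathcal B_\nu(z)=\sqrt z\begin{pmatrix}1&0\\0&\sgn\lambda\end{pmatrix}\begin{pmatrix}\BK_{\nu+1/2}(z)&-\BI_{\nu+1/2}(z)\\ \BK_{\nu-1/2}(z)&\BI_{\nu-1/2}(z)\end{pmatrix}.
\]
Then $\Phi(t)$ preserves the plane with basis $(e_\alpha^+,e_\alpha^-)$ and acts on it by
\[
\mathcal B_\nu(z_t)\,\mathcal B_\nu(z_0)^{-1},\qquad \nu=\frac{s_\alpha}{2\gamma}.
\]
On the orthogonal complement of these planes, it is the scalar $\exp\big(\sgn(N_o-N_i)\frac{\lambda}{4\gamma}(1-e^{-2\gamma t})\big)$.
\end{lemma}

\textbf{Main theorem.} For any initialization, let $L_0=P(0)-\lambda_2J$ and
\begin{equation}\label{eq:formula}
\hat P(t)=\kappa(t)\Big[\lambda_2J+\Phi(t)\,L_0\big(I+\Gamma(t)L_0\big)^{-1}\Phi(t)^T\Big].
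\end{equation}
For a fixed task and constant weight decay, this is a closed form by \eqref{eq:gamma} and Lemma~\ref{lem:bessel}.

\begin{theorem}\label{thm:main}
Let $N_i,N_h,N_o$, $\Sigma(t)$ and $\gamma(t)$ be arbitrary. Under A2, the inverse in \eqref{eq:formula} exists and
\[
QQ^T(t)=\hat P(t)\qquad\text{for all }t\ge0.
\]
Conversely, if this identity holds on some interval $[0,t_0)$ with $t_0>0$, then A2 holds.

In particular, for $\lambda$-balanced weights with $\lambda\ne0$, write $\Phi(t)Q(0)=\binom{Z_1}{Z_2}$ with $Z_1\in\R^{N_i\times N_h}$. Then
\begin{equation}\label{eq:quadrants}
QQ^T(t)=\kappa(t)\begin{pmatrix}Z_1A^{-1}Z_1^T&Z_1A^{-1}Z_2^T\\ Z_2A^{-1}Z_1^T&Z_2A^{-1}Z_2^T\end{pmatrix},\qquad A=\frac{Z_2^TZ_2-Z_1^TZ_1}{\lambda}.
\end{equation}
\end{theorem}

Taking levels $(\lambda,0)$, $\gamma=0$, a fixed task and $N_h=\min(N_i,N_o)$ recovers Theorem 4.3 of \citet{domine}.\footnote{In their notation, the last term of $A$ then has coefficient $(e^{2\lambda_\perp t}-1)/(2\lambda_\perp)$. This agrees with their general Riccati solution; the factors of $2$ are absent from the display in their theorem.}

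\medskip
\textbf{Removing the balance assumption.} Formula \eqref{eq:formula} can be evaluated at initializations that violate A2. It is then inexact, and the next two theorems bound its error. The first does not require a wide network.

\begin{theorem}\label{thm:any}
Let $\Sigma$ and $\gamma$ be constant, and take levels $(\lambda,0)$ with $\lambda\gamma=0$. Let $\Pi$ be the spectral projector of $F-\gamma$ onto $(-\infty,0]$. For an arbitrary initialization, put
\[
\delta=\|\Delta(0)-\lambda\|,\qquad \bar p=\max\{\|P(0)\|,\,2\|F-\gamma\|+\delta\},\qquad \beta=\lambda_{\min}\big(P(0)+\bar p\,\Pi\big).
\]
If $\beta>0$, then for all $t\ge0$,
\[
\|QQ^T(t)-\hat P(t)\|\le3\bar p\,\eta(2+\eta),\qquad \eta=\frac{\delta}{\sqrt{\beta\bar p}}\,(1+\bar p\,t)^{3/2}.
\]
\end{theorem}

The condition $\beta>0$ says that $Q(0)^T$ is injective on the positive eigenspace of $F-\gamma$. For $\lambda=0$, it holds for almost every initialization once $N_h$ is at least the number of singular values above $\gamma$. If $\Sigma\ne0$ and such an initialization is scaled by $\alpha\to0$, then $\delta=O(\alpha^2)$ and $1/\beta=O(\alpha^{-2})$, so $\eta=O(\alpha(1+t)^{3/2})$. The formula is therefore asymptotically exact for $t=o(\alpha^{-2/3})$, far beyond the learning time $\log(1/\alpha)$.

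The second bound is multiplicative, so it also controls exponentially small eigenvalues of $M$.

\begin{theorem}\label{thm:gap}
Assume A3, with any value of $\chi$, and let $\Sigma(t)$ and $\gamma(t)$ be arbitrary. Put
\[
\bar m=\max\Big\{\|M(0)\|,\ 2\sup_t\|\Sigma(t)\|+(1+\eps)\rho\Big\},\qquad \eta=\eps\sqrt{\bar m\,\min\{t,1/\rho_t\}}.
\]
Then $\hat M=\hat P-c\kappa J$ is defined and positive definite for all $t\ge0$, and
\[
\max\Big\{1-\eta,\ \frac{1}{\chi^4(1+\eta)^2}\Big\}\,\hat M(t)\ \preceq\ M(t)\ \preceq\ (1+\eta)^2\,\hat M(t).
\]
\end{theorem}

Thus, from every initialization of rank $n$, the formula is correct up to a factor that grows at most linearly in time. Without weight decay the factor stays bounded, however often the task changes.

\section{Rich and Lazy Learning}\label{sec:rich}

We now compare a general network with one explicit reference trajectory. Fix $a,b\ge0$, not both zero, and take levels $(b,-a)$, so that $\rho=(a+b)/2$ and $c=(b-a)/2$. Let $P^\circ$ be the exact solution starting from $\diag(aI,bI)=\rho+cJ$, and let $M^\circ=P^\circ-c\kappa J$.

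\medskip
\textbf{Dynamics of the singular values.} For a mode of strength $s$, let $m^\pm$ solve
\begin{equation}\label{eq:scalar}
\dot m^\pm=2(\pm s-\gamma)m^\pm-(m^\pm)^2+\rho_t^2,\qquad m^\pm(0)=\rho .
\end{equation}
Direct differentiation gives $m^\pm=\rho_t(p/q)^{\pm1}$, where $p,q>0$ solve
\begin{equation}\label{eq:pq}
\dot p=sp+\rho_tq,\qquad \dot q=\rho_tp-sq
\end{equation}
with $p(0)=q(0)=1$. This is the system solved in Lemma~\ref{lem:bessel}. In particular, $m^+m^-=\rho_t^2$.

For a fixed task, \eqref{eq:M} with $D=0$ shows that $M^\circ e_\alpha^\pm=m_\alpha^\pm e_\alpha^\pm$, and that $M^\circ=\rho_t$ on the remaining directions. The blocks of $P^\circ$ are therefore
\[
W^\circ=\sum_\alpha \frac{m_\alpha^+-m^-_\alpha}{2}\,u_\alpha v_\alpha^T,\qquad
\big(W^{\circ T}W^\circ+\rho_t^2\big)^{1/2}-c\kappa,\qquad
\big(W^\circ W^{\circ T}+\rho_t^2\big)^{1/2}+c\kappa .
\]
For $\gamma=0$ and $a=b$, these square roots are those of \citet{tu}. A mode is lazy while its amplitude is well below $\rho_t$, and rich when it is well above. Weight decay lowers this threshold during training, and the Bessel functions describe the crossover exactly.

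The actual network is only required to satisfy, for some $\chi\ge1$,
\begin{equation}\label{eq:pinch}
\chi^{-1}\rho\,I\preceq P(0)-cJ\preceq\chi\rho\,I .
\end{equation}
This implies A3 with the same $\chi$. Every initialization of rank $n$ satisfies \eqref{eq:pinch} for suitable $a=b$, with $\chi$ equal to the condition number of $Q(0)$.

\begin{theorem}\label{thm:mode}
Assume \eqref{eq:pinch}. Let $u,v$ be unit vectors with $\Sigma(t)v=s(t)u$ and $\Sigma(t)^Tu=s(t)v$ for all $t$. Put $e^\pm=(\pm v,u)/\sqrt2$ and $y_\pm=|e^\pm|_M^2/m^\pm$, so that
\[
u^TW_2W_1v=\tfrac12(y_+m^+-y_-m^-).
\]
\begin{enumerate}
\item If $s(t)\ge0$ for all $t$, then $\chi^{-6}\le y_\pm(t)\le\chi^4$ for all $t$.
\item If $\eps<1$, then $(1-\eps)\chi^{-2}\le y_\pm(t)\le(1-\eps)^{-1}$ for all $t$, whatever the signs of $s(t)$.
\end{enumerate}
\end{theorem}

These bounds do not depend on time, scale, weight decay or the other modes of the task.

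\medskip
\textbf{Dynamics of the representations.} The next result controls the entire matrix, including the interactions between modes.

\begin{theorem}\label{thm:uniform}
Assume \eqref{eq:pinch}. For every fixed task and every constant $\gamma\ge0$,
\[
\sup_{t\ge0}\|QQ^T(t)-P^\circ(t)\|\le C\eps\max\{\rho,\|\Sigma\|\},
\]
where $C$ is an absolute constant. One may take $C=2700$.
\end{theorem}

\textbf{The impact of the width.} Gaussian weights satisfy \eqref{eq:pinch} with high probability.

\begin{corollary}\label{cor:gauss}
Let the entries of $W_1(0)$ and $W_2(0)$ be independent, with laws $\mathcal N(0,a/N_h)$ and $\mathcal N(0,b/N_h)$. Let $\zeta>0$ and suppose that $\xi=(\sqrt{n}+\zeta)/\sqrt{N_h}\le1/8$. With probability at least $1-2e^{-\zeta^2/2}$, condition \eqref{eq:pinch} holds with $\eps\le12\xi$. On this event, simultaneously for all fixed tasks and all constant $\gamma\ge0$,
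\[
\sup_{t\ge0}\|QQ^T(t)-P^\circ(t)\|\le 12C\,\frac{\sqrt{N_i+N_o}+\zeta}{\sqrt{N_h}}\,\max\{\rho,\|\Sigma\|\}.
\]
\end{corollary}

The dependence on the dimensions is optimal: for $a=b$, the mean squared error at $t=0$ is already at least $\rho^2n/N_h$. A width proportional to $N_i+N_o$ thus achieves any prescribed accuracy, however small the initialization and however ill-conditioned the task. The value of $\lambda$ that governs a wide random network is the \emph{sum} $a+b$ of the layer scales, and not the mean imbalance.

\section{Applications}\label{sec:app}

\textbf{Continual learning.} Suppose that the task and the weight decay are constant between switching times $t_j$. Then $\Phi$ is a product of matrix exponentials and the matrices of Lemma~\ref{lem:bessel}, with $\lambda\kappa(t_j)$ in place of $\lambda$ on the $j$th interval. Theorem~\ref{thm:main} gives the whole trajectory in closed form. The error bound of Theorem~\ref{thm:gap} does not depend on the number of tasks.

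\medskip
\textbf{Reversal learning.} \citet{domine} showed that a nonzero $\lambda$ avoids the saddle that obstructs the reversal of a learned mode. With weight decay this protection wears off at a rate that we can compute.

\begin{theorem}\label{thm:reversal}
Let $\gamma$ and $s$ be constants with $0<\gamma<s$, and put $\sigma=s-\gamma$. In the setting of Theorem~\ref{thm:mode}, let $s(t)=s$ for $t<T$ and $s(t)=-s$ for $t\ge T$. Define
\[
t_*=\frac{2\gamma}{s-\gamma}\,T+\frac1{2\sigma}\log\frac{2\sigma^2(s+\gamma)}{s\rho^2}.
\]
For each $h\in\R$, the reference amplitude $w=\frac12(m^+-m^-)$ satisfies
\[
\lim_{T\to\infty}w(T+t_*+h)=-\frac{\sigma}{1+e^{-2\sigma h}} .
\]
If $\eps\le1/5$ and $T$ is large enough, then the first time after $T$ at which the actual amplitude $u^TW_2W_1v$ reaches $-\sigma/2$ lies within $2/\sigma$ of $T+t_*$.
\end{theorem}

The delay keeps growing long after the mode has converged on the first task. By Corollary~\ref{cor:gauss}, the law applies to Gaussian networks whose width does not depend on $T$. A multiplicative estimate is needed here, because the delay is set by a quantity of order $e^{-4\gamma T}$.

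\section{Discussion}

The Riccati solution of two-layer linear networks extends exactly to weight decay, and with controlled error to generic initializations. Several limitations remain. We still assume whitened inputs, two layers and continuous time. Outside A2 our results are bounds and not identities, which Theorem~\ref{thm:main} shows to be unavoidable for this formula. Theorem~\ref{thm:any} is not uniform in time, and it excludes networks with fewer hidden units than growing modes. We have not optimized the constant $C$. Correlated inputs are the natural next case, since the term they add does not obey the estimate on which our comparison rests.

\appendix

\section{Preliminaries}

\subsection{Proof of Lemma~\ref{lem:riccati}}

With $W=W_2W_1$, we have $\frac{d}{dt}\|Q\|_F^2\le4\langle W,\Sigma-W\rangle\le\|\Sigma\|_F^2$, so the flow is global. Equation \eqref{eq:flow} reads
\[
\dot Q=(\mathcal E-\gamma)Q,\qquad \mathcal E=S-\tfrac12(P-JPJ).
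\]
Let $\dot g=\mathcal Eg$ with $g(0)=I$. The symmetric matrix $\mathcal E$ anticommutes with $J$, so $g^TJg=J$. It follows that $gJg^T=J$ and $g^TJ=Jg^{-1}$. Since $Q=\sqrt\kappa\,gQ(0)$, the formulas for $\Delta$, $M$ and $D$ follow.

For a constant $k$, the matrix $X=P-k\kappa J$ equals $\kappa gX(0)g^T$, and $\mathcal E=S-\frac12(X-JXJ)$. Hence
\[
\dot X=\{\mathcal E-\gamma,X\}=\{S-\gamma,X\}-X^2+\sym\big((XJ)^2\big).
\]
Substituting $(LJ)^2=D+\lambda\kappa LJ$ gives \eqref{eq:L}, and substituting $(MJ)^2=D+\rho_t^2$ gives \eqref{eq:M}. \qed

\medskip
We call \eqref{eq:L} and \eqref{eq:M} \emph{truncated} when the term $\sym D$ is omitted. The two truncated equations are equivalent under $L=M+\rho_tJ$, because every symmetric $X$ satisfies
\[
\{F-\gamma,X+\rho_tJ\}-(X+\rho_tJ)^2=\{S-\gamma,X\}-X^2+\rho_t^2-2\gamma\rho_tJ .
\]

\subsection{Comparison of Riccati flows}

We use two standard facts. First, the maximum and the minimum of a Rayleigh quotient are locally Lipschitz in time. At almost every time, the derivative of either equals the derivative of the quotient at a frozen extremal vector, because the two functions touch there.

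Second, for symmetric $G$, the equation $\dot X=\{G,X\}-X^2+\omega^2$ can be written as $\dot X=\{G-X/2,X\}+\omega^2$. By variation of constants, it preserves positive semidefiniteness and positive definiteness. The top eigenvalue $m$ then obeys $\dot m\le2\|G\|m-m^2+\omega^2$, so such solutions do not blow up.

\begin{lemma}\label{lem:compare}
Let $G(t)$ be symmetric, and let $Z,\hat Z\succ0$ satisfy
\[
\dot Z=\{G,Z\}-Z^2+\omega^2+R,\qquad \dot{\hat Z}=\{G,\hat Z\}-\hat Z^2+\omega^2 .
\]
Let $\mu(t)$ be the largest or the smallest eigenvalue of $\hat Z^{-1}Z$. Choose $x$ with $Zx=\mu\hat Zx$ and $|x|_Z=1$. Then, almost everywhere,
\begin{equation}\label{eq:mu}
\frac{\dot\mu}{\mu}=-(\mu-1)\Big(\frac{|Zx|^2}{\mu}+\omega^2|x|^2\Big)+x^TRx .
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot\mu/\mu=x^T\dot Zx-\mu\,x^T\dot{\hat Z}x$. The terms containing $G$ sum to $2x^TG(Z-\mu\hat Z)x=0$. The remaining terms give \eqref{eq:mu}, since $\mu|\hat Zx|^2=|Zx|^2/\mu$.
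\end{proof}

The task enters only through $G$, which cancels. This is why saddles cause no exponential growth of the error.

\subsection{Gapped initializations}

For $X\succ0$, write $X^\sharp=\rho_t^2JX^{-1}J$. This operation reverses the Loewner order.

\begin{lemma}\label{lem:defect}
Under A3, for all $t\ge0$ we have $0\prec M\preceq\bar mI$, with $\bar m$ as in Theorem~\ref{thm:gap}, and
\begin{gather}
|x^TDx|\le\eps\rho_t\,|x|_M\,|Jx|_M\qquad\text{for all }x,\label{eq:defect}\\
\chi^{-2}M^\sharp\preceq M\preceq\chi^2M^\sharp.\label{eq:dual}
\end{gather}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:riccati}, $M\succ0$. The symmetric matrix $\Lambda=M^{1/2}JM^{1/2}$ is similar to $MJ=\kappa gM(0)Jg^{-1}$, so its eigenvalues have modulus in $[\rho_t/\chi,\chi\rho_t]$. Thus $\|\Lambda-\rho_t^2\Lambda^{-1}\|\le\eps\rho_t$. The identities
\[
D=M^{1/2}\big(\Lambda-\rho_t^2\Lambda^{-1}\big)M^{1/2}J,\qquad JMJ=M^{-1/2}\Lambda^2M^{-1/2}
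\]
give \eqref{eq:defect} and \eqref{eq:dual}. Finally, \eqref{eq:M} and \eqref{eq:defect} show that $m=\|M\|$ obeys $\dot m\le(2\|\Sigma\|+\eps\rho)m-m^2+\rho^2$. The right side is nonpositive when $m\ge2\|\Sigma\|+(1+\eps)\rho$.
\end{proof}

\section{Exact Learning Dynamics}

\subsection{Proof of Lemma~\ref{lem:bessel}}

On the plane $(e_\alpha^+,e_\alpha^-)$, the equation $\dot\Phi=F\Phi$ is \eqref{eq:pq}. Replacing $q$ by $-q$ changes the sign of $\lambda$, so we may assume $\lambda>0$. Then $\dot z_t=-2\gamma z_t=-\rho_t$, and in the variable $z$ the system becomes
\[
p'=-\frac\nu zp-q,\qquad q'=-p+\frac\nu zq .
\]
We use the following identities \citep[\S\S10.28--10.29]{nist}:
\begin{gather*}
\BK_\mu'=-\BK_{\mu-1}-\tfrac\mu z\BK_\mu=-\BK_{\mu+1}+\tfrac\mu z\BK_\mu,\qquad
\BI_\mu'=\BI_{\mu-1}-\tfrac\mu z\BI_\mu=\BI_{\mu+1}+\tfrac\mu z\BI_\mu,\\
\BI_\mu\BK_{\mu+1}+\BI_{\mu+1}\BK_\mu=1/z .
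\end{gather*}
Apply the first form of each derivative with $\mu=\nu+\frac12$, and the second with $\mu=\nu-\frac12$. This shows that both columns of $\mathcal B_\nu$ solve the system. The last identity gives $\det\mathcal B_\nu=1$, so $\mathcal B_\nu$ is a fundamental matrix.

On the complement of the planes, $S=0$ and $J=\sgn(N_o-N_i)$. Integrating $\rho_t$ gives the stated scalar. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\hat L$ solve the truncated equation \eqref{eq:L} on some interval, with $\hat L(0)=L_0$. The matrix $U=\kappa^{-1}\Phi^{-1}\hat L\Phi^{-T}$ satisfies $\dot U=-U\dot\Gamma U$. Therefore $V=U(I+\Gamma L_0)-L_0$ satisfies $\dot V=-U\dot\Gamma V$ and $V(0)=0$, and so
\[
U(I+\Gamma L_0)=L_0 .
\]
If $(I+\Gamma L_0)x=0$, this gives $L_0x=0$ and hence $x=0$. Thus the inverse exists, and
\begin{equation}\label{eq:radon}
\hat P=\hat L+\lambda_2\kappa J\quad\text{for as long as $\hat L$ exists.}
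\end{equation}

Under A2, Lemma~\ref{lem:riccati} gives $D\equiv0$. Then $L$ is a global solution of the truncated equation, and $P=\hat P$.

Conversely, if $P=\hat P$ near $t=0$, then \eqref{eq:L} and \eqref{eq:radon} give $\sym D(0)=0$. The nonzero eigenvalues of $P(0)J$ are those of the symmetric matrix $\Delta(0)$, so $D(0)$ has real spectrum. A real antisymmetric matrix with real spectrum is zero.

For $\lambda$-balanced weights, take levels $(\lambda,0)$ and write $Q_0=Q(0)$. Then
\[
L_0(I+\Gamma L_0)^{-1}=Q_0(I+Q_0^T\Gamma Q_0)^{-1}Q_0^T .
\]
By \eqref{eq:gamma} and $Q_0^TJQ_0=\lambda I$, the matrix $I+Q_0^T\Gamma Q_0$ equals $A$. This proves \eqref{eq:quadrants}. \qed

\subsection{Proof of Theorem~\ref{thm:any}}

Here $L=P$, the matrix $B=F-\gamma$ is constant, and $D=\kappa Q(\Delta(0)-\lambda)Q^TJ$. Hence
\begin{equation}\label{eq:defect0}
|x^TDx|\le\delta\,|x|_P|Jx|_P .
\end{equation}
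The top eigenvalue $m$ of $P$ obeys $\dot m\le(2\|B\|+\delta)m-m^2$, so $\|P\|\le\bar p$. The solution of the truncated equation is global and equals $\hat P$ by \eqref{eq:radon}. It likewise satisfies $0\preceq\hat P\preceq\bar pI$.

These matrices may be singular, so we shift them before comparing them. Fix $t$, put $T=t+1/\bar p$, and for $0\le r\le t$ define
\[
G(r)=B\coth\big((T-r)B\big),\qquad Z=P+G-B,\qquad \hat Z=\hat P+G-B,
\]
where $G=1/(T-r)$ on $\ker B$. For real $y$ and $h>0$, we have $|y|<y\coth(hy)\le|y|+1/h$ and $y\coth(hy)\ge1/h$. Consequently,
\[
Z\succ P,\qquad \hat Z\succ0,\qquad \|\hat Z(t)\|\le3\bar p,\qquad \hat Z(0)\succeq P(0)+\frac\Pi T\succeq\frac{\beta}{1+\bar pt}\,I .
\]
Since $\dot G=G^2-B^2$ and $\{B,P\}-P^2=B^2-(Z-G)^2$, we obtain
\[
\dot Z=\{G,Z\}-Z^2+\sym D,\qquad \dot{\hat Z}=\{G,\hat Z\}-\hat Z^2 .
\]
The inverse obeys $\frac d{dr}\hat Z^{-1}=-\{G,\hat Z^{-1}\}+I$. As $G\succeq0$, its top eigenvalue grows at rate at most $1$. Using $\beta\le2\bar p$, we find
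\[
\|\hat Z^{-1}(r)\|\le\frac{1+\bar pt}{\beta}+t\le\frac{3(1+\bar pt)}\beta .
\]

Apply Lemma~\ref{lem:compare} with $\omega=0$. We have $|x|_P\le1$ and $|x|^2\le\|\hat Z^{-1}\|/\mu$, so \eqref{eq:defect0} gives $|x^TDx|\le\delta(\bar p\,\|\hat Z^{-1}\|/\mu)^{1/2}$. The other term in \eqref{eq:mu} moves $\mu$ towards $1$. Hence, almost everywhere,
\[
\frac{d}{dr}\big|\sqrt\mu-1\big|\le\frac\delta2\sqrt{\frac{3\bar p(1+\bar pt)}{\beta}} .
\]
Since $\mu(0)=1$, both extreme eigenvalues satisfy $|\sqrt{\mu(t)}-1|\le\eta$. At time $t$ it follows that
\[
\|P-\hat P\|=\|Z-\hat Z\|\le\eta(2+\eta)\|\hat Z\|\le3\bar p\,\eta(2+\eta).\qed
\]

\subsection{Proof of Theorem~\ref{thm:gap}}

The solution of the truncated equation \eqref{eq:M} starting from $M(0)$ is global and positive definite. By \eqref{eq:radon}, it is $\hat M$. Apply Lemma~\ref{lem:compare} to $M$ and $\hat M$, with $\omega=\rho_t$, and let $\psi(\mu)=\mu-1-\log\mu$. By Lemma~\ref{lem:defect},
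\begin{align*}
\frac d{dt}\psi(\mu)&\le-(\mu-1)^2\Big(\frac{|Mx|^2}\mu+\rho_t^2|x|^2\Big)+|\mu-1|\,\eps\rho_t\sqrt{\bar m}\,|x|\\
&\le-(\mu-1)^2\Big(\frac{|Mx|^2}\mu+\frac{\rho_t^2|x|^2}2\Big)+\frac{\eps^2\bar m}2
\ \le\ -\rho_t\frac{(\mu-1)^2}{\sqrt\mu}+\frac{\eps^2\bar m}2 .
\end{align*}
The last step uses $|Mx||x|\ge x^TMx=1$. We also have
\[
\psi(\mu)\le(\mu-1)\log\mu\le(\mu-1)^2/\sqrt\mu,
\]
by $\mu\log\mu\ge\mu-1$ and the inequality between the logarithmic and geometric means. Since $\psi(\mu(0))=0$ and $\rho_t$ is nonincreasing, integration gives $\psi(\mu(t))\le\eta^2/2$.

For $\mu\le1$ we have $\psi(\mu)\ge(1-\mu)^2/2$. On $[1,\infty)$ the function $\psi$ is increasing, and $\psi((1+\eta)^2)\ge\eta^2$. Therefore
\[
(1-\eta)\hat M\preceq M\preceq(1+\eta)^2\hat M .
\]

It remains to prove the other lower bound. We have
$\frac d{dt}\hat M^{-1}=-\{S-\gamma,\hat M^{-1}\}+I-\rho_t^2\hat M^{-2}$.
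Together with $JSJ=-S$ and $\dot\rho_t=-2\gamma\rho_t$, this shows that $\hat M^\sharp$ also solves the truncated equation \eqref{eq:M}. By Lemma~\ref{lem:compare} with $R=0$, the top eigenvalue of $(\hat M^\sharp)^{-1}\hat M$ cannot increase while it is at least $1$. The inequality $\hat M\preceq\chi^2\hat M^\sharp$ holds at $t=0$ by \eqref{eq:dual}, so it persists. Hence
\[
M\succeq\chi^{-2}M^\sharp\succeq\chi^{-2}(1+\eta)^{-2}\hat M^\sharp\succeq\chi^{-4}(1+\eta)^{-2}\hat M.\qed
\]

\section{Rich and Lazy Learning}

\subsection{Proof of Theorem~\ref{thm:mode}}

Let $\mu_\pm=|e^\pm|_M^2$. We have $Se^\pm=\pm se^\pm$, $Je^\pm=e^\mp$ and $|Me^\pm|\ge\mu_\pm$. Thus \eqref{eq:M} and \eqref{eq:defect} give
\[
\dot\mu_\pm\le2(\pm s-\gamma)\mu_\pm-\mu_\pm^2+\rho_t^2+\eps\rho_t\sqrt{\mu_+\mu_-}.
\]
By \eqref{eq:scalar} and $m^+m^-=\rho_t^2$, the ratios $y_\pm=\mu_\pm/m^\pm$ satisfy
\begin{equation}\label{eq:y}
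\dot y_\pm\le-m^\pm y_\pm(y_\pm-1)-m^\mp\big(y_\pm-1-\eps\sqrt{y_+y_-}\big),\qquad y_\pm(0)\le\chi .
\end{equation}
Also, \eqref{eq:dual} gives $\mu_-\ge\chi^{-2}\rho_t^2|e^+|^2_{M^{-1}}\ge\chi^{-2}\rho_t^2/\mu_+$. Hence $y_+y_-\ge\chi^{-2}$, and the lower bounds follow from the upper bounds.

\emph{Part 1.} Scalar comparison gives $m^+\ge m^-$. Take $k>\chi^2$. Then $\eps<k^{1/2}-k^{-1/2}$, so $\eps k^{3/2}<k^2-1$. Consider the box $\{y_+\le k,\ y_-\le k^2\}$. On the face $y_+=k$, inequality \eqref{eq:y} gives
\[
\dot y_+\le-m^-\big(k^2-1-\eps k^{3/2}\big)<0 .
\]
On the face $y_-=k^2$, it gives $\dot y_-\le-m^+(k^2-1-\eps k^{3/2})<0$. The trajectory therefore stays in the box. Now let $k\downarrow\chi^2$.

\emph{Part 2.} Take $k>(1-\eps)^{-1}$, and note that $(1-\eps)^{-1}\ge1+\eps\ge\chi$. On the face $y_\pm=k$ of the box $\{y_+,y_-\le k\}$, both terms in \eqref{eq:y} are negative. The trajectory stays in this box, and we let $k\downarrow(1-\eps)^{-1}$. \qed

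\subsection{Proof of Theorem~\ref{thm:uniform}}

We divide the spectrum of the task into dyadic groups, bound the relative error on each pair of groups, and sum a geometric series.

\medskip
\emph{Step 1: the reference solution.} For $\sigma\ge-\gamma$, let $m_\sigma$ solve
\[
\dot m=2\sigma m-m^2+\rho_r^2,\qquad m(0)=\rho,
\]
where $r$ denotes time. By scalar comparison, $m_\sigma$ is nondecreasing in $\sigma$, and $m_{-\gamma}(r)=\rho_r$. Thus $m_\sigma\ge\rho_r$, which implies that $m_0$ is nonincreasing. The function $m_0+2\sigma$ is a supersolution of the equation for $m_\sigma$ when $\sigma\ge0$, and a subsolution when $\sigma\le0$. Hence
\begin{equation}\label{eq:near}
|m_\sigma-m_0|\le2|\sigma| .
\end{equation}

The eigenspaces of $|S|=(S^2)^{1/2}$ are invariant under $J$ and $M^\circ$. On the eigenspace for $s=\sigma+\gamma$, the eigenvalues of $M^\circ$ are $m_\sigma$ and $\rho_r^2/m_\sigma\le m_\sigma$. There the matrix
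\[
H=\tfrac12\big(M^\circ+\rho_r^2(M^\circ)^{-1}\big)
\]
is the scalar $h_\sigma=\frac12(m_\sigma+\rho_r^2/m_\sigma)$. Put $\Psi_\sigma(t',r)=\exp(-\int_r^{t'}h_\sigma)$. Since $\frac d{dr}\log m_\sigma\ge2\sigma-2h_\sigma$, we have
\begin{equation}\label{eq:psi}
m_\sigma(r)\Psi_\sigma(t',r)\le\sqrt{m_\sigma(r)m_\sigma(t')}\;e^{-\sigma(t'-r)}\qquad(r\le t').
\end{equation}

By Lemma~\ref{lem:defect} and \eqref{eq:near}, both $M$ and $M^\circ$ lie between $0$ and $(3+\eps)\max\{\rho,\|\Sigma\|\}I$. This proves the theorem when $\eps>1/52$. From now on, assume $\eps\le1/52$.

\medskip
\emph{Step 2: the groups.} Fix $t$. Divide the eigenspaces of $|S|$ into groups according to their value of $\sigma$. The central group has $|\sigma|\le m_0(t)/4$, and we give it the scale $\ell=m_0(t)/8$. For each scale $\ell=2^km_0(t)/4$ with $k\ge0$, there is a positive group, $\sigma\in(\ell,2\ell]$, and a negative group, $-\sigma\in(\ell,2\ell]$. Discard empty groups, and let $\Pi_j$ be the orthogonal projector onto group $j$. We claim that
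\begin{gather}
\int_0^{t'}\max_{\sigma\in\text{group }j}m_\sigma(r)\Psi_\sigma(t',r)\,dr\le18\qquad\text{for all $j$ and all }t'\le t,\label{eq:int}\\
\sum_j\|M^\circ(t)\Pi_j\|\le50\max\{\rho,\|\Sigma\|\}.\label{eq:sum}
\end{gather}

For \eqref{eq:int}, choose $r_1\in[0,t']$ with $m_0\ge8\ell$ on $[0,r_1)$ and $m_0\le8\ell$ on $(r_1,t']$. For the central group we take $r_1=t'$. On $[0,r_1)$, estimate \eqref{eq:near} gives $\frac12m_0\le m_\sigma\le\frac32m_0$. This interval contributes at most
\[
\int_0^{r_1}\tfrac32m_0(r)\exp\Big(-\tfrac14\int_r^{r_1}m_0\Big)dr\le6 .
\]
Suppose that $r_1<t'$. For a positive group, $m_\sigma\le12\ell$ on $(r_1,t']$. By \eqref{eq:psi}, the integrand there is at most $12\ell e^{-\ell(t'-r)}$, which contributes at most $12$. For a negative group, we have $\ell<\gamma$, and the integrand is at most $m_{-\ell}$. Integrate $\dot m_{-\ell}\le-2\ell m_{-\ell}+\rho_r^2$ and use $\rho_{r_1}\le m_{-\ell}(r_1)\le8\ell$. This gives
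\[
\int_{r_1}^{t'} m_{-\ell}\le\frac1{2\ell}\Big(8\ell+\frac{(8\ell)^2}{4\gamma}\Big)\le12,
\]
and proves \eqref{eq:int}.

In \eqref{eq:sum}, the central group contributes at most $\frac32\rho$. Every other group contributes at most $m_0(t)+4\ell\le8\ell$. Positive groups have $\ell<\|\Sigma\|$, so their total is at most $16\|\Sigma\|$. Negative groups have total at most $16\gamma$, which is at most $32\|\Sigma\|$ if $\gamma\le2\|\Sigma\|$. If $\gamma>2\|\Sigma\|$, all values of $-\sigma$ lie in $(\gamma/2,\gamma]$. There are then at most two negative groups, each contributing at most $m_0(t)\le\rho$. This proves \eqref{eq:sum}.

\medskip
\emph{Step 3: the relative error.} Let $Y=(M^\circ)^{-1/2}M(M^\circ)^{-1/2}$ and $X=Y-I$. The difference $E=M-M^\circ=P-P^\circ$ obeys
\[
\dot E=\{S-\gamma-M^\circ,E\}-E^2+\sym D .
\]
The matrices $M^\circ(r)$ commute with each other and with $S$. Differentiating $X=(M^\circ)^{-1/2}E(M^\circ)^{-1/2}$ therefore gives
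\begin{equation}\label{eq:X}
\dot X=-\{H,X\}-XM^\circ X+R,\qquad R=(M^\circ)^{-1/2}(\sym D)(M^\circ)^{-1/2}.
\end{equation}
Since $(M^\circ)^\sharp=M^\circ$, we have $J(M^\circ)^{-1/2}=\rho_r^{-1}(M^\circ)^{1/2}J$. Hence \eqref{eq:defect} and \eqref{eq:dual} give
\begin{equation}\label{eq:RY}
|x^TRx|\le\eps\,|x|_Y\,|M^\circ Jx|_Y,\qquad JYJ\succeq\chi^{-2}Y^{-1}.
\end{equation}

Let $\mathcal V$ be the sum of one or two groups. Let $\mu$ be the maximum of $x^TY(r)x$ over unit vectors $x\in\mathcal V$ and times $r\le t$. For such an $x$ and for $t'\le t$, put $x(r)=\exp(-\int_r^{t'}H)x$. Then $|x(r)|\le1$, and both $x(r)$ and $M^\circ Jx(r)$ lie in $\mathcal V$. Because $XM^\circ X\succeq0$, equations \eqref{eq:X} and \eqref{eq:RY} yield
\[
\frac d{dr}\,x(r)^TX(r)x(r)\le\eps\mu\,|M^\circ Jx(r)|\le\eps\mu\sum_j|\Pi_jx|\max_{\sigma\in\text{group }j}m_\sigma(r)\Psi_\sigma(t',r).
\]
Integrate over $[0,t']$, using \eqref{eq:int}, $X(0)\preceq(\chi-1)I$ and $\sum_j|\Pi_jx|\le\sqrt2$. Maximizing over $x$ and $t'$ gives $\mu\le\chi+26\eps\mu$. Since $\chi\le1+\eps$ and $26\eps\le\frac12$, it follows that
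\[
\mu\le\frac{\chi}{1-26\eps}\le1+54\eps .
\]
For a unit vector $x\in\mathcal V$, the second part of \eqref{eq:RY} gives $|x|_Y^2|Jx|_Y^2\ge\chi^{-2}$. Thus
\[
x^TYx\ge\frac{1}{\chi^2\mu}\ge\frac{1-26\eps}{\chi^3}\ge1-29\eps .
\]
The compression of $X(t)$ to $\mathcal V$ therefore has norm at most $54\eps$. In particular, $\|\Pi_jX(t)\Pi_k\|\le54\eps$ for all $j,k$.

\medskip
\emph{Step 4: summation.} For any unit vector $x$, the Cauchy--Schwarz inequality and \eqref{eq:sum} give
\[
|x^TE(t)x|\le54\eps\Big(\sum_j\|M^\circ(t)\Pi_j\|^{1/2}|\Pi_jx|\Big)^2\le2700\,\eps\max\{\rho,\|\Sigma\|\}.\qed
\]

\subsection{Proof of Corollary~\ref{cor:gauss}}

Let $P_*=\diag(aI,bI)$, so that $P_*\preceq2\rho I$. We can write $P(0)=N_h^{-1}P_*^{1/2}GG^TP_*^{1/2}$, where $G$ is an $n\times N_h$ standard Gaussian matrix. With probability at least $1-2e^{-\zeta^2/2}$, all $n$ singular values of $G$ are within $\sqrt n+\zeta$ of $\sqrt{N_h}$ \citep[Corollary 5.35]{versh}. On this event, $(1-\xi)^2P_*\preceq P(0)\preceq(1+\xi)^2P_*$. Since $M(0)=\rho+P(0)-P_*$, we obtain
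\[
(1-4\xi)\rho I\preceq M(0)\preceq(1+4\xi+2\xi^2)\rho I .
\]
So \eqref{eq:pinch} holds with $\chi=(1-4\xi)^{-1}\le2$, and $\eps=4\xi(1+\chi)\le12\xi$. Theorem~\ref{thm:uniform} completes the proof. \qed

\medskip
For the optimality claim, take $a=b$. Computing the variance of each entry gives $\mathbb E\|P(0)-P_*\|_F^2=\rho^2n(n+1)/N_h$. The claim follows from $\|\cdot\|^2\ge\|\cdot\|_F^2/n$.

\section{Applications}

\subsection{Proof of Theorem~\ref{thm:reversal}}

Before the switch, $m^+$ solves $\dot m=2\sigma m-m^2+\rho_t^2$. It lies above the logistic solution with the same initial value, and its forcing tends to zero. By scalar comparison, $m^+(T)\to2\sigma$. Hence $m^-(T)\sim\rho_T^2/(2\sigma)$.

After the switch, $m(r)=m^-(T+r)$ solves $\dot m=2\sigma m-m^2+\rho_T^2e^{-4\gamma r}$. Put
\[
A_T=m(0)+\frac{\rho_T^2}{2(s+\gamma)}\sim\frac{s\rho_T^2}{\sigma(s+\gamma)},\qquad f(r)=\frac{e^{-2\sigma r}m(r)}{A_T}.
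\]
The definition of $t_*$ gives $A_Te^{2\sigma t_*}\to2\sigma$. Moreover,
\[
\dot f=-A_Te^{2\sigma r}f^2+\phi,\qquad \phi(r)=\frac{\rho_T^2}{A_T}e^{-2(s+\gamma)r},\qquad f(0)+\int_0^\infty\phi=1,
\]
so $0<f\le1$.

Let $r_0=t_*/2$. Then $A_Te^{2\sigma r_0}\to0$ and $\int_{r_0}^\infty\phi\le e^{-2(s+\gamma)r_0}\to0$, which together imply $f(r_0)\to1$. For $r\ge r_0$, the unforced solution starting from $f(r_0)$ is
\[
f_0(r)=\Big(\frac1{f(r_0)}+\frac{A_T(e^{2\sigma r}-e^{2\sigma r_0})}{2\sigma}\Big)^{-1}.
\]
By comparison, $f\ge f_0$. Therefore $\frac d{dr}(f-f_0)\le\phi$, and $0\le f-f_0\le\int_{r_0}^\infty\phi$. It follows that $f(t_*+h)\to(1+e^{2\sigma h})^{-1}$, and hence
\[
m^-(T+t_*+h)\to\frac{2\sigma}{1+e^{-2\sigma h}} .
\]
At the same times, $m^+=\rho_t^2/m^-\to0$. This proves the limit for $w$.

Now let $\eps\le1/5$, so that $\chi\le6/5$. Part 2 of Theorem~\ref{thm:mode} gives $\frac59\le y_\pm\le\frac54$. Throughout $[T,\,T+t_*-1/\sigma]$, the bound $f\le1$ yields
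\[
-u^TW_2W_1v\le\tfrac58A_Te^{2\sigma t_*-2}\longrightarrow\tfrac54e^{-2}\sigma<\tfrac12\sigma .
\]
At time $T+t_*+2/\sigma$, on the other hand,
\[
\liminf_{T\to\infty}\big(-u^TW_2W_1v\big)\ge\frac{5\sigma}{9(1+e^{-4})}>\tfrac12\sigma .
\]
For large $T$, the first crossing lies between these two times. \qed

\end{document}
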